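# The Most Robust Weighted Treatment Effects When Unconfoundedness and Overlap Both Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

When overlap is in doubt, the average treatment effect is usually replaced by a weighted average whose weights make the variance small. Under unmeasured confounding, it matters more which weighted effect can still be bounded away from zero. We maximize the sharp lower bound over all weights, including those that depend on the hidden confounder.

For integrable outcomes and any sensitivity model given by lower semicontinuous moment inequalities on the true propensity score, we prove a minimax theorem. The best bound equals that of an oracle who picks the subpopulation after learning the truth, and a simple monotone class of weights approaches it. Under the robust marginal sensitivity model of Cui and Li, the overlap weight is weakly dominated by a piecewise linear weight for every observed distribution. When the two arms share one odds-ratio bound, it suffices to combine truncated effects on the treated and on the controls, and the optimum is computed from convex programs in two variables. With a known reference propensity score and a finite outcome variance, a sample-splitting test detects every bound below this optimum.

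In symmetric location models without covariates, the worst-case bias of the overlap-weighted effect can exceed the optimum by an arbitrarily large factor. There, a rescaled matching weight is within a factor of two at all sensitivity parameters common to the two arms, and no fixed weight achieves a smaller factor.

**Keywords**: unmeasured confounding; overlap weights; choice of estimand; sharp bounds; design sensitivity

## 1. Introduction

Observational studies identify average causal effects under unconfoundedness and overlap (Rosenbaum and Rubin 1983). The two conditions have received different remedies. When unconfoundedness is doubted, the analyst keeps the estimand and replaces a point by an interval. When overlap is doubted, the analyst changes the estimand.

The first remedy goes back to Cornfield et al. (1959). For the marginal sensitivity model of Tan (2006), Zhao et al. (2019) gave confidence intervals, and Dorn and Guo (2023) and Dorn et al. (2025) gave sharp bounds. Zhang and Zhao (2022) restricted the average strength of confounding. Bonvini and Kennedy (2022) restricted the proportion of confounded units when outcomes are bounded; see also Duarte (2026). In these works the estimand is fixed in advance.

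The second remedy has an optimality theory. Under unconfoundedness and homoscedasticity, overlap weights minimize the asymptotic variance among all weighted effects (Crump et al. 2006; Li et al. 2018). The minimum equals the efficiency bound under a constant effect.

Cui and Li (2025) combined the two remedies. Their robust marginal sensitivity model leaves a fraction of the units arbitrarily confounded, so that the true propensity score can be zero or one; Wu and Li (2025) studied a counterpart for matched designs. With unbounded outcomes the average treatment effect then has no finite bounds. Cui and Li therefore target the effect weighted by the overlap weight of the *true* propensity score, and they leave a sharp analysis of their model open. The optimality of overlap weights, however, concerns variance, which vanishes in large samples while hidden bias does not. This leaves a basic question: which causal effect is the most robust to hidden bias?

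We answer this question, measuring robustness by the sharp lower bound. Theorem 1 covers sensitivity models defined by moment inequalities on the true propensity score. It shows that a single weighted effect can be certified to exceed $t$, unless the data are compatible with an effect of at most $t$ in *every* latent stratum. When the observed conditional contrast is constant, the best bound equals the sharp bound under a constant conditional effect. This is the counterpart for hidden bias of the variance result above.

Theorems 2–4 find the optimal weights and bounds under the robust marginal sensitivity model, explicitly so when both arms have the same odds-ratio bound. Theorem 5 gives a test for a weight chosen from the data. Theorem 6 quantifies, in a symmetric location model, the loss from overlap weights and the exact price of using one estimand at all sensitivity parameters.

The closest earlier idea is design sensitivity (Rosenbaum 2004), which compares procedures by the hidden bias they withstand in large samples. Hsu et al. (2013) used it to study effect modification, and Huang et al. (2023) used it to compare weighting designs, including trimming on observed weights. To our knowledge, optimization over all weights of the hidden confounder has not been studied. Our explicit bounds combine the trimmed means of Horowitz and Manski (1995) and Lee (2009) with the tail means of Dorn et al. (2025). The four-valued confounder that is least favorable for us has the form of the extremal mechanism for approximate differential privacy (Kairouz et al. 2017). All proofs are in the supplementary material.

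## 2. Framework and notation

### 2.1. Potential outcomes, covariates, and weighted effects

We observe $O=(X,Z,Y)\sim P$, consisting of covariates, a binary treatment and an outcome. Throughout, $\mathbb E|Y|<\infty$, and $p(X)=\mathbb P(Z=1\mid X)$ lies in $(0,1)$ almost surely. All variables take values in standard Borel spaces.

A *full-data distribution* is a law of $(X,U,Z,Y(1),Y(0))$ under which $Z$ is independent of $(Y(1),Y(0))$ given $(X,U)$, and both potential outcomes have finite conditional means given $(X,U)$. The confounder $U$ is unobserved, and $Y=Y(Z)$. Write
$$
e_\star=\mathbb P(Z=1\mid X,U),\qquad \tau=\tau(X,U)=\mathbb E\{Y(1)-Y(0)\mid X,U\}.
$$
The true propensity score $e_\star$ may equal $0$ or $1$.

A *weight* is any rule that assigns a nonnegative function $h=h(X,U)$ to each full-data distribution. Its estimand is
$$
\tau_h=\mathbb E(h\tau)/\mathbb E(h),
$$
which is defined when $0<\mathbb E(h)<\infty$ and $\mathbb E(h|\tau|)<\infty$. A function $h(x,e)$ gives a weight when evaluated at $(X,e_\star)$. Cui and Li (2025) use the overlap weight $h_{\rm o}=e(1-e)$.

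### 2.2. Sensitivity models and the robustness of an estimand

**Assumption 1** (Moment sensitivity model). We have $\mathbb E\,c(X,e_\star)\le0$ for every $c$ in a given family. Each $c(x,e)$ takes values in $(-\infty,\infty]$, is jointly measurable, is lower semicontinuous in $e\in[0,1]$, and is bounded below by an integrable function of $x$.

For the main example, fix a reference score $e_{\rm m}(x)\in(0,1)$. It may be $p(x)$ or a working model for it. Let
$$
{\rm OR}=\frac{e_\star/(1-e_\star)}{e_{\rm m}(X)/\{1-e_{\rm m}(X)\}}\in[0,\infty].
$$

**Assumption 2** (Robust marginal sensitivity model with a common $\Lambda$). For given $1\le\Lambda<\infty$ and $\delta_1,\delta_0\in[0,1]$,
$$
\mathbb P(\Lambda^{-1}\le{\rm OR}\le\Lambda\mid Z=z)\ge1-\delta_z,\qquad z=0,1. \tag{1}
$$

This is a case of Assumption 1. For $z=1$, take $c=e\,[\mathbb 1\{{\rm OR}\notin[\Lambda^{-1},\Lambda]\}-\delta_1]$, and for $z=0$ use $1-e$ and $\delta_0$. Assumption 1 also covers arm-specific values of $\Lambda$, simultaneous bounds on any set of quantiles of confounding strength, and the model of Zhang and Zhao (2022) with the convention $1/0=\infty$.

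A full-data distribution is *compatible* if it induces $P$ and satisfies the sensitivity model. We assume that one exists. Define
$$
L(h)=\inf\tau_h,\qquad t_*=\inf\ \operatorname{ess\,sup}\tau(X,U), \tag{2}
$$
where both infima run over compatible distributions. We set $L(h)=-\infty$ if $\tau_h$ is undefined under one of them.

Thus $L(h)$ is the sharp lower bound for $\tau_h$, and a positive effect survives the sensitivity analysis when $L(h)>0$. The number $t_*$ is the bound available to an oracle who learns the full-data distribution and then selects the best latent stratum. Clearly $L(h)\le t_*$ for every weight. Upper bounds follow by replacing $Y$ with $-Y$.

## 3. Optimal estimands under a general sensitivity model

Call a measurable $h(x,e)$ *monotone* if $0\le h\le C\min(e,1-e)$ for a constant $C$ and, on $0<e<1$,
$$
h(x,e)/e\ \text{ is nonincreasing in }e,\qquad h(x,e)/(1-e)\ \text{ is nondecreasing in }e.
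$$
These two ratios are the weights given to treated and control outcomes. The overlap weight and the matching weight $\min(e,1-e)$ of Li and Greene (2013) are monotone. Trimming indicators are not.

**Theorem 1.** Suppose that Assumption 1 holds.

(i) For each real $t$, exactly one of the following is true:

- some compatible distribution has $\tau(X,U)\le t$ almost surely;
- some monotone weight has $L(h)>t$.

Consequently,
$$
\sup_{\text{all }h}L(h)=\sup_{\text{monotone }h}L(h)=t_*.
$$

(ii) Let $\theta(X)=\mathbb E(Y\mid X,Z=1)-\mathbb E(Y\mid X,Z=0)$, and suppose that $t_*$ is finite. If $\theta(X)\ge t_*$ almost surely, then some compatible distribution has $\tau(X,U)=t_*$ almost surely. This condition holds whenever $\theta(X)$ is constant.

The subpopulation that benefits from treatment can differ from one compatible distribution to another. Part (i) says that one weight nevertheless works for all of them, and that it needs $U$ only through the true propensity score. Under the condition in part (ii), $t_*$ is also the sharp lower bound for an analyst who assumes a constant conditional effect. That assumption then yields no better bound than a suitable choice of estimand.

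## 4. Optimal estimands under the robust marginal sensitivity model

### 4.1. Improving a weight by linear interpolation

Consider finitely many constraints of the form (1), each imposed on one arm or on the whole population. Let $\Lambda_1,\dots,\Lambda_K$ be the odds-ratio bounds that appear. For each $x$, the *knots* are $0$, $1$, and the values of $e$ at which the odds ratio equals some $\Lambda_k^{\pm1}$. Let $h^{\rm lin}(x,\cdot)$ be the linear interpolant of $h(x,\cdot)$ at the knots.

**Theorem 2.** Under any such model, the following hold.

(i) Suppose that $h(x,e)$ has a defined estimand under every compatible distribution. Then so does $h^{\rm lin}$, and the identified set of $\tau_{h^{\rm lin}}$ is contained in that of $\tau_h$.

(ii) Theorem 1(i) remains true if the weight must be linear between knots and the confounder may take at most $2K+2$ values.

In particular, interpolating the overlap weight gives bounds at least as tight on both sides, whatever the observed distribution. The interpolant does not involve the outcome. Section 6 shows that the gain can be arbitrarily large.

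### 4.2. Explicit solution for a common odds-ratio bound

From now on we work under Assumption 2. Put $\omega_1=1-e_{\rm m}(x)$ and $\omega_0=e_{\rm m}(x)$, and define
$$
f_1=\omega_1e,\qquad f_0=\omega_0(1-e),\qquad g_z=\min(f_z,\Lambda f_{1-z}),\quad z=0,1. \tag{3}
$$
Within a covariate stratum, $g_1$ gives the effect on the treated, with each treated unit counted in proportion to $\min(1,\Lambda/{\rm OR})$. Treated units that obey the odds-ratio bound count fully, and units certain to be treated drop out. The weight $g_0$ gives the corresponding truncated effect on the controls.

For fixed $x$, the monotone weights that are linear between knots are exactly the nonnegative combinations of $g_1$ and $g_0$. Indeed, these two functions span the piecewise linear functions that vanish at $0$ and $1$. Between the interior knots, $w_1g_1+w_0g_0$ equals $w_1f_1+w_0f_0$, which is monotone only if $w_1,w_0\ge0$. When $\Lambda=1$ the two functions coincide.

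Let $V=(2Z-1)Y$ and $\kappa_z=\omega_z\mathbb P(Z=z\mid X=x)$. Let $Q_z(u)$ be the left-continuous $(u/\kappa_z)$-quantile of $V$ given $X=x$ and $Z=z$, and put
$$
\ell_z(u)=\int_0^uQ_z(v)\,dv,\qquad 0\le u\le\kappa_z.
$$
We suppress the dependence on $x$. For $s=(s_1,s_0)$, define $a_z=s_z+\Lambda s_{1-z}$ and
$$
\mathcal S(x)=\{s\ge0:a_1\le\kappa_1,\ a_0\le\kappa_0\},
$$
$$
J_z(s)=\ell_z(a_z)+\Lambda^{-1}\ell_{1-z}(a_{1-z})+(\Lambda-\Lambda^{-1})\,\ell_{1-z}(s_{1-z}). \tag{4}
$$
Each $J_z$ is continuous and convex, with $J_z(0)=0$. For $\lambda=(\lambda_1,\lambda_0)\ge0$, consider the two-variable convex program
$$
M_{t,\lambda}(x)=\max\Big\{\sum_z\lambda_za_z/\omega_z:\ s\in\mathcal S(x),\ J_1(s)\le ta_1,\ J_0(s)\le ta_0\Big\}. \tag{5}
$$
It finds the largest weighted share of stratum $x$ that can obey the odds-ratio bound if no conditional effect exceeds $t$. The sensitivity model requires this share to average at least
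$$
\beta(\lambda)=\sum_z\lambda_z(1-\delta_z)\mathbb P(Z=z).
$$

**Theorem 3.** Under Assumption 2, the following are equivalent for each real $t$:

(a) $L(h)>t$ for some weight $h$;

(b) $\mathbb E\,M_{t,\lambda}(X)<\beta(\lambda)$ for some $\lambda\ge0$ with $\lambda_1+\lambda_0=1$;

(c) $L(w_1g_1+w_0g_0)>t$ for some bounded functions $w_1(x),w_0(x)\ge0$.

The proof takes $w_1(x)$ and $w_0(x)$ to be Lagrange multipliers for (5), restricted to a large box. Without covariates, the optimum is attained and has a closed form.

**Corollary 1.** Suppose that there are no covariates, $e_{\rm m}=p$, and $\delta_1=\delta_0=\delta<1$. Let $m_1(u)$ be the mean of the lowest fraction $u$ of treated outcomes. Let $m_0(u)$ be the mean of the highest fraction $u$ of control outcomes. Put
$$
\Delta_z=\Big|m_z(1-\delta)-m_z\Big(\frac{1-\delta}{1+\Lambda}\Big)\Big|.
$$
Then
$$
t_*=m_1(1-\delta)-m_0(1-\delta)-(1-\Lambda^{-1})\min(\Delta_1,\Delta_0). \tag{6}
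$$
Moreover, $L(g_1)=t_*$ if $\Delta_0\le\Delta_1$, and $L(g_0)=t_*$ if $\Delta_1\le\Delta_0$.

At $\delta=0$, the corollary concerns the usual marginal sensitivity model. It says that, within a covariate stratum, no weighted effect is more robust than the better of the effect on the treated and the effect on the controls.

### 4.3. Choosing the outcome scale as well

An analyst who only wants evidence of a benefit may also transform the outcome. The same two weights remain optimal. Define
$$
N_1(y)=\omega_1\mathbb P(Z=1,Y\le y\mid X=x),\qquad N_0(y)=\omega_0\mathbb P(Z=0,Y>y\mid X=x),
$$
$$
A_z(x)=\omega_z^{-1}\inf_y\{N_z(y)+\Lambda N_{1-z}(y)\}.
$$

**Theorem 4.** Suppose that Assumption 2 holds, and consider the inequalities
$$
\mathbb E\,A_z(X)\ge(1-\delta_z)\mathbb P(Z=z),\qquad z=0,1. \tag{7}
$$
If both hold, then some compatible distribution has $Y(1)\le Y(0)$ almost surely. If (7) fails for $z$, then for some threshold function $y(\cdot)$, the effect on $\mathbb 1\{Y>y(X)\}$ with weight $g_z/\omega_z$ has a positive sharp lower bound.

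In the first case, no weight and no nondecreasing transformation of the outcome gives a positive bound. When $e_{\rm m}=p$ and $\delta_1=0$, the inequality for $z=1$ is Cornfield's condition that the relative risk of exceeding any threshold is at most $\Lambda$.

## 5. Inference for a weight chosen from the data

The optimal weight depends on $P$. We therefore certify a lower bound by a single observable moment, which remains valid however its ingredients were chosen. Dual bounds are used in this way by Dorn et al. (2025) and Ji et al. (2023).

Fix $t$. A *certificate* consists of numbers $\lambda_z\ge0$ and bounded functions $w_z(x)\ge0$, $q_z(x)$ and $r_z(x)$, for $z=0,1$. It defines
$$
\begin{aligned}
d_z&=(w_z+w_{1-z}/\Lambda)q_z-w_{1-z}r_z/\Lambda+w_z(r_{1-z}-t),\\
\phi_z&=(w_z+w_{1-z}/\Lambda)(q_z-V)_++(\Lambda-\Lambda^{-1})w_{1-z}(r_z-V)_+,\\
\psi(O)&=\lambda_Z(1-\delta_Z)-(\lambda_Z-\omega_Zd_Z)_+-\omega_Z\phi_Z.
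\end{aligned}
$$
After rescaling $(\lambda,w)$, we may assume that $|\psi|\le1+|Y|$.

Given $2n$ i.i.d. observations, choose a certificate from the first $n$, and let $\hat h=w_1g_1+w_0g_0$ be its weight. Let $\bar\psi$ and $\hat\sigma$ be the mean and standard deviation of $\psi$ in the other $n$ observations. For fixed $\alpha\in(0,1/2)$ and $\eta>0$, reject when
$$
\sqrt n\,\bar\psi>z_{1-\alpha}(\hat\sigma+\eta),
$$
where $z_{1-\alpha}$ is the standard normal quantile.

**Theorem 5.** Suppose that Assumption 2 holds with known $e_{\rm m}$.

(i) If $\mathbb E\psi>0$, then $L(w_1g_1+w_0g_0)>t$. If $t<t_*$, then some certificate has $\mathbb E\psi>0$.

(ii) Suppose that $\mathbb EY^2<\infty$. For every rule used on the first half of the sample,
$$
\limsup_{n\to\infty}\mathbb P\{\text{reject and }L(\hat h)\le t\}\le\alpha.
$$
There is a rule, not depending on $P$, for which $\mathbb P(\text{reject})\to1$ whenever $t<t_*$.

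The threshold $t_*$ cannot be improved. If $t\ge t_*$, Theorem 1 shows that $P$ arises from a compatible distribution under which every weighted effect is at most $t$.

If $e_{\rm m}$ is estimated on the first half with uniform logit error at most $\varepsilon$, then Assumption 2 holds for the estimate with $\Lambda\exp(\varepsilon)$ in place of $\Lambda$. The test can be run at that value. Cui and Li (2025) use a similar enlargement of $\Lambda$.

## 6. Illustration: the cost of fixing the estimand in advance

Take the setting of Corollary 1, with $Y=\theta Z+\epsilon$, where $\epsilon$ is integrable, symmetric about zero and independent of $Z$. The worst-case bias of a weight is $b(h)=\theta-L(h)$. By (6), its smallest possible value is
$$
b_*=(1+\Lambda^{-1})\,m(1-\delta)+(1-\Lambda^{-1})\,m\Big(\frac{1-\delta}{1+\Lambda}\Big),
$$
where $m(u)$ is the mean of the highest fraction $u$ of $\epsilon$. This value does not depend on $p$.

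The weights $g_z$ depend on $\Lambda$, whereas an analysis over many sensitivity parameters calls for one estimand. Consider the rescaled matching weight
$$
h_{\rm mat}(e)=\min\{e/p,\ (1-e)/(1-p)\}.
$$

**Theorem 6.** In this setting, the following hold.

(i) Every nonzero nonnegative combination of $g_1$ and $g_0$, including $h_{\rm o}^{\rm lin}$, has $b(h)=b_*$.

(ii) If $\delta>0$ and $\epsilon$ is unbounded, then $b(h_{\rm o})\to\infty$ as $p\to0$ with all else fixed. If $\delta=0$, $\epsilon$ is standard normal and $p$ is fixed, then $\liminf_{\Lambda\to\infty}b(h_{\rm o})/b_*\ge2$.

(iii) We have $b(h_{\rm mat})\le2b_*$ for all $p$, $\Lambda$, $\delta$ and all such error laws.

(iv) For each $p$ and each $c<2$, no function $h(e)$ satisfies $b(h)\le cb_*$ for all $\Lambda$, $\delta$ and all such error laws.

A factor of two in bias can be large on the scale of $\Lambda$. For standard normal errors and $\delta=0$, we have $b_*\sim\sqrt{2\log\Lambda}$. As $\theta\to\infty$, the optimal estimand is therefore certified positive up to $\Lambda=\exp\{(1/2+o(1))\theta^2\}$. By part (ii), even a sharp analysis of the overlap-weighted effect reaches at most $\exp\{(1/8+o(1))\theta^2\}$.

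## 7. Discussion

For a given sensitivity model, our results determine the strongest lower bound that any weighted average effect can support. Under the robust marginal sensitivity model with a common $\Lambda$, they point to truncated effects on the treated and on the controls.

Three limitations remain. First, with covariates the supremum $t_*$ need not be attained, and good weights favor strata with large observed effects. The weight should thus be reported with the bound. An analyst who does not want outcomes to influence the target population can still use Theorem 2(i). Second, our criterion ignores sampling variance, and we make no claim about local power. Third, the proof of Theorem 1 uses convexity of the sensitivity model, so it does not cover Rosenbaum's bound on odds ratios between pairs of units.

# Supplementary Material

## A1. Preliminaries

**Completion.** Take a joint law of $(O,U)$ with $O\sim P$, and a number $t$. Given $(X,U)$, draw each $Y(z)$ independently of $Z$ from the law of $Y$ given $(X,U,Z=z)$. Where $e_\star\in\{0,1\}$, only one of these laws exists, and we define the other potential outcome by $Y(1)-Y(0)=t$. The result is a full-data distribution with the same law of $(O,U)$. We call it the *completion*.

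**Compactness.** A *test function* $k(o,e)$ is measurable in $o$, continuous in $e\in[0,1]$, and bounded in absolute value by a $P$-integrable function of $o$. Consider all laws of $(O,e_\star)$ with $O\sim P$ and $e_\star\in[0,1]$. Give this set the weakest topology in which expectations of test functions are continuous. The set is then compact, and the expectation of each $c$ in Assumption 1 is lower semicontinuous (Balder 1988, Section 2).

**Minimax and selection.** For a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum can be exchanged (Sion 1958). Optimizers of the finite-dimensional programs below are chosen measurably in $x$ by the measurable maximum theorem (Aliprantis and Border 2006, Theorem 18.19).

## A2. Proof of Theorem 1

Replacing $Y$ by $Y-tZ$, we may take $t=0$. Let $\mathcal A$ be the set of laws $\Pi$ of $(O,e_\star)$ that have $O\sim P$, satisfy $\mathbb E(Z\mid X,e_\star)=e_\star$, and obey Assumption 1. The second condition says that $\mathbb E\{(Z-e_\star)k(X,e_\star)\}=0$ for all bounded test functions $k$. Hence $\mathcal A$ is convex and compact. Every compatible distribution induces a member of $\mathcal A$, and every member has a compatible completion with $U=e_\star$.

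The *contrast* of $\Pi\in\mathcal A$ is
$$
\tau_\Pi(x,e)=\mu_1(x,e)-\mu_0(x,e),\qquad \mu_z(x,e)=\mathbb E_\Pi(Y\mid X=x,e_\star=e,Z=z),
$$
for $0<e<1$. We set it to zero at $e\in\{0,1\}$. For any function $T(x,e)$ with $|T|\le C\min(e,1-e)$,
$$
\mathbb E(T\tau_\Pi)=\mathbb E_\Pi\Big[\Big\{\frac{ZT}{e_\star}-\frac{(1-Z)T}{1-e_\star}\Big\}Y\Big], \tag{A1}
$$
with $0/0=0$. This also equals $\mathbb E\{T\,\tau(X,U)\}$ under any full-data distribution that induces $\Pi$.

Let $\mathcal C(\Pi)$ consist of the members of $\mathcal A$ with the same law of $(X,Z,e_\star)$ as $\Pi$. This set is convex and compact, and the contrast is affine on it. Let $\nu_x$ be the law of $e_\star$ given $X=x$ under $\Pi$. The main step is a rearrangement lemma.

**Lemma A1.** Let $\gamma(y)$ be either $\sqrt{1+y_+^2}-1$ or $\sqrt{1+y^2}-1$. Some member of $\mathcal C(\Pi)$ has a contrast $\tau^*$ for which the functions
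$$
T=\min(e,1-e)\,\gamma'(\tau^*),\qquad T_1=T/e,\qquad T_0=T/(1-e)
$$
have the following properties.

(i) $\mathbb E(T\tau_{\Pi'})\ge\mathbb E(T\tau^*)$ for all $\Pi'\in\mathcal C(\Pi)$.

(ii) For almost every $x$ and $\nu_x\otimes\nu_x$-almost every $(e,e')\in(0,1)^2$: if $T_1(e)<T_1(e')$ and $T_0(e)<T_0(e')$, then $\tau^*(e)\ge\tau^*(e')$.

*Proof.* Put $\Psi(\Pi')=\mathbb E\{\min(e_\star,1-e_\star)\gamma(\tau_{\Pi'})\}$. We have
$$
\gamma(y)=\max_{k\in I}\{ky-1+\sqrt{1-k^2}\},
$$
with $I=[0,1]$ or $I=[-1,1]$, respectively. Every measurable $I$-valued function of $(X,e_\star)$ is a limit in probability of $I$-valued test functions. By (A1) and dominated convergence, $\Psi$ is therefore a supremum of continuous functions on $\mathcal C(\Pi)$. So it has a minimizer. Let $\tau^*=\mu_1-\mu_0$ be the minimizer's contrast. Differentiating $\Psi$ along the segment toward $\Pi'$ gives (i), since $|\gamma'|\le1$.

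For (ii), we first show that $T_1(e)<T_1(e')$ implies $\mu_1(e)\ge\mu_1(e')$ for almost all pairs. Suppose not. Then there are rationals $c,c'$ such that the subsets
$$
A=\{T_1<c,\ \mu_1<c'\},\qquad B=\{T_1>c,\ \mu_1>c'\}
$$
of $(0,1)$ both have positive $\nu_x$-measure, for a non-null set of $x$. They then also have positive probability given $X=x$ and $Z=1$.

For each such $x$, select random subsets of the treated units in $A$ and in $B$, each with mass equal to the smaller of these two probabilities. Pair the selected units independently and exchange their outcomes. The new law belongs to $\mathcal C(\Pi)$. A pair with $e\in A$ and $e'\in B$ changes the integrand of (A1), in conditional expectation, by
$$
-\{T_1(e')-T_1(e)\}\{\mu_1(e')-\mu_1(e)\}<0.
$$
This contradicts (i). The same argument among controls shows that $T_0(e)<T_0(e')$ implies $\mu_0(e)\le\mu_0(e')$. The two implications give (ii). ∎

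**Proof of Theorem 1(i).** The two alternatives exclude each other. Suppose that the first fails.

*Step 1: a monotone weight for each $\Pi\in\mathcal A$.* Apply Lemma A1 with the first choice of $\gamma$. If $\tau^*\le0$ almost surely, its completion would satisfy the first alternative. Hence $\mathbb E(T\tau^*)>0$, and Lemma A1(i) gives $\mathbb E(T\tau_\Pi)>0$.

Note that $\max(T_1,T_0)=\gamma'(\tau^*)$. If both $T_1(e)<T_1(e')$ and $T_0(e)<T_0(e')$, this identity forces $\tau^*(e)<\tau^*(e')$. By Lemma A1(ii), such pairs form a null set. So almost every pair satisfies
$$
T(e)\ge\min\{eT_1(e'),\ (1-e)T_0(e')\}. \tag{A2}
$$
Define
$$
h(x,e)=\operatorname*{ess\,sup}_{e'\sim\nu_x}\ \min\{eT_1(x,e'),\ (1-e)T_0(x,e')\}.
$$
This function is measurable in $x$, as a limit of $L^j(\nu_x)$ norms. Since $0\le T_z\le1$, each function inside the supremum is monotone, 1-Lipschitz in $e$, and at most $\min(e,1-e)$. The same holds for $h$.

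By (A2), $h\le T$ almost surely. Conversely, for almost every $e'$ we have $h(x,r)\ge\min\{rT_1(e'),(1-r)T_0(e')\}$ for all rational $r\in[0,1]$. Letting $r\to e'$ gives $h\ge T$ almost surely. Thus the monotone weight $h$ has $\mathbb E(h\tau_\Pi)>0$.

*Step 2: one weight for all $\Pi$.* A monotone weight is continuous on $(0,1)$, because for $e<e'$,
$$
h(e)\frac{1-e'}{1-e}\le h(e')\le h(e)\frac{e'}{e}.
$$
The bounded monotone ratios $h/e$ and $h/(1-e)$ therefore extend continuously to $[0,1]$. By (A1), $B_h(\Pi)=\mathbb E(h\tau_\Pi)$ is continuous and affine on $\mathcal A$.

By Step 1, the open sets $\{B_h>0\}$ cover $\mathcal A$. Take a finite subcover, with weights $h_1,\dots,h_N$. The image of $\mathcal A$ under $(B_{h_1},\dots,B_{h_N})$ is compact, convex and disjoint from the nonpositive orthant. Strict separation gives a convex combination $h$ of the $h_i$ with $\min_{\mathcal A}B_h>0$. This weight is monotone and bounded. Under every compatible distribution, $\mathbb E(h)>0$ and $\tau_h\ge\min_{\mathcal A}B_h/\sup h$. Hence $L(h)>0$.

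The first alternative fails for every $t<t_*$, which proves the displayed equalities. ∎

**Proof of Theorem 1(ii).** Take $t_*=0$. No weight has $L(h)>0$, so by part (i) some $\Pi\in\mathcal A$ has $\tau_\Pi\le0$. Apply Lemma A1 with the second choice of $\gamma$.

If $\tau^*(e)<0<\tau^*(e')$, then $T_z(e)<0<T_z(e')$ for both $z$. Lemma A1(ii) rules this out. So for almost every $x$, the function $\tau^*(x,\cdot)$ does not take both signs.

Define $\Pi'\in\mathcal C(\Pi)$ as follows. At those $x$ where $\tau^*(x,\cdot)\ge0$, let it agree with $\Pi$. At the other $x$, make $Y$ independent of $e_\star$ given $(X,Z)$, so that the contrast is $\theta(x)\ge0$. Then $T\tau_{\Pi'}\le0$, and Lemma A1(i) gives $\mathbb E(T\tau^*)\le0$. This forces $\tau^*=0$ almost surely, and the completion has $\tau(X,U)=0$.

Finally, if $\theta(X)$ is a constant $\theta$, the same independence construction gives a compatible distribution with $\tau\equiv\theta$. Hence $t_*\le\theta$. ∎

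## A3. Proof of Theorem 2

Take a compatible distribution. Given $(X,U)$, draw $W$ from the two knots adjacent to $e_\star$ so that $\mathbb E(W\mid X,U)=e_\star$, independently of the potential outcomes. If $e_\star$ is a knot, set $W=e_\star$. Then draw $Z$ as Bernoulli$(W)$.

This leaves the law of $(X,U,Z,Y(1),Y(0))$ unchanged. With confounder $(U,W)$, we obtain a full-data distribution whose true propensity score is $W$ and whose conditional effect is still $\tau(X,U)$. Whenever $e_\star$ obeys one of the odds-ratio bounds, so does $W$, because the endpoints of that bound are knots. The new distribution is thus compatible.

We have $\mathbb E\{h(X,W)\mid X,U\}=h^{\rm lin}(X,e_\star)$. So $\tau_{h^{\rm lin}}$ under the old distribution is defined and equals $\tau_h$ under the new one. This proves (i).

Interpolation preserves monotone weights. Between adjacent knots, $h^{\rm lin}/e$ and $h^{\rm lin}/(1-e)$ are monotone functions whose directions are fixed by the values at the knots. The concave bound $C\min(e,1-e)$ is also preserved. This proves the claim about weights in (ii).

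If $\tau\le t$ almost surely, then the law of $(O,W)$ has contrast at most $t$ on $0<W<1$. Its completion, with the index of the knot as confounder, proves the other claim. ∎

## A4. Proofs of Theorem 3, Corollary 1 and Theorem 4

Two lemmas reduce the problem to the variables $s(x)$.

**Lemma A2.** For every compatible distribution, there is a measurable $s(x)\in\mathcal S(x)$ such that, for $z=0,1$,
$$
\mathbb E(g_z\mid X)=a_z,\qquad \mathbb E(g_z\tau\mid X)\ge J_z(s),
$$
and
$$
\mathbb E(a_z/\omega_z)\ge(1-\delta_z)\mathbb P(Z=z). \tag{A3}
$$

*Proof.* Let $v_z=(2z-1)\mathbb E\{Y(z)\mid X,U\}$, so that $\tau=v_1+v_0$. For any function $k(X,U)$ with $0\le k\le f_z$,
$$
\mathbb E(kv_z\mid X)=\mathbb E\{\omega_z\mathbb 1(Z=z)(k/f_z)V\mid X\}\ge\ell_z\{\mathbb E(k\mid X)\}. \tag{A4}
$$
The inequality holds because a weight in $[0,1]$ of given mass yields the smallest total when it is placed on the lowest values of $V$.

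Suppose that $\Lambda>1$. By (3),
$$
g_z=\Lambda^{-1}g_{1-z}+(\Lambda-\Lambda^{-1})k_{1-z}\quad\text{for some }0\le k_{1-z}\le f_{1-z}.
$$
These two equations give $g_z=k_z+\Lambda k_{1-z}$. When $\Lambda=1$, all of these relations hold with $k_1=k_0=g_1/2$.

Put $s_z=\mathbb E(k_z\mid X)$. Then $a_z=\mathbb E(g_z\mid X)\le\kappa_z$. Applying (A4) to $g_zv_z$, $g_{1-z}v_{1-z}$ and $k_{1-z}v_{1-z}$ gives the lower bound $J_z(s)$. Finally, $g_z=f_z$ whenever $\Lambda^{-1}\le{\rm OR}\le\Lambda$, so (1) implies (A3). ∎

**Lemma A3.** Suppose that a measurable $s(x)\in\mathcal S(x)$ satisfies (A3) and $J_z(s)\le ta_z$ for $z=0,1$. Then some compatible distribution has $\tau\le t$ almost surely.

*Proof.* Fix $x$. Measure sets of units in arm $z$ by $\omega_z$ times their probability given $X=x$, so that arm $z$ has mass $\kappa_z$. In each arm, retain the mass $a_z$ with the lowest $V$. Put the other units of arm $z$ in a stratum of their own, where $e_\star=z$. Split the retained units into two strata:

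| Stratum | Treated mass | Control mass | Odds ratio |
|---|---|---|---|
| $+$ | $\Lambda s_0$ | $s_0$ | $\Lambda$ |
| $-$ | $s_1$ | $\Lambda s_1$ | $\Lambda^{-1}$ |

By (A3), any such split satisfies (1).

Start from the *sorted* split, which puts the controls with the lowest $V$ in $+$ and the treated units with the lowest $V$ in $-$. Direct calculation gives $\mathbb E(g_z\tau\mid X)=J_z(s)$ for both $z$. If at most one of the two strata is nonempty, its effect is therefore at most $t$.

Otherwise, let $v_z^\pm$ be the mean of $V$ in arm $z$ and stratum $\pm$. Put
$$
D_1=v_1^+-v_1^-\ge0,\qquad D_0=v_0^--v_0^+\ge0.
$$
The effects in the two strata differ by $D_1-D_0$.

Suppose that $D_1\ge D_0$. Mix the sorted split of the retained treated units with a purely random split, in the proportion that reduces $D_1$ to $D_0$. Since $g_1/f_1=1$ in both strata, $\mathbb E(g_1\tau\mid X)$ still equals $J_1(s)$. The two effects are now equal, so both are $J_1(s)/a_1\le t$. If $D_0>D_1$, exchange the roles of the arms. The completion gives effect $t$ to the remaining strata. ∎

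**Proof of Theorem 3.** Clearly (c) implies (a).

Suppose that (b) fails. Consider the vectors $(\mathbb E(a_1/\omega_1),\mathbb E(a_0/\omega_0))$ obtained from measurable $s(\cdot)$ that are feasible in (5). They form the integral of a bounded correspondence with nonempty compact convex values, which is compact and convex (Aumann 1965). Its support function at $\lambda$ is $\mathbb EM_{t,\lambda}(X)$, and this is at least $\beta(\lambda)$ for all $\lambda\ge0$. By separation, one of these vectors satisfies (A3). Lemma A3 then shows that (a) fails.

Now suppose that (b) holds. Define
$$
G(w,x)=\max_{s\in\mathcal S(x)}\sum_z\big[\lambda_za_z/\omega_z-w_z\{J_z(s)-ta_z\}\big].
$$
By the minimax theorem,
$$
\min_{w\in[0,N]^2}G(w,x)=\max_{s\in\mathcal S(x)}\sum_z\big[\lambda_za_z/\omega_z-N\{J_z(s)-ta_z\}_+\big].
$$
The right side lies in $[0,1]$. By compactness and continuity, it decreases to $M_{t,\lambda}(x)$ as $N\to\infty$. For large $N$, a measurable minimizer $w(x)$ therefore satisfies
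$$
\mathbb E\,G\{w(X),X\}<\beta(\lambda). \tag{A5}
$$
Let $h=w_1g_1+w_0g_0$. By Lemma A2, every compatible distribution has
$$
\mathbb E\{h(\tau-t)\}\ge\mathbb E\sum_zw_z\{J_z(s)-ta_z\}\ge\beta(\lambda)-\mathbb E\,G\{w(X),X\}>0.
$$
Since $h$ is bounded, $L(h)>t$. This is (c). ∎

**Proof of Corollary 1.** Here $\kappa_1=\kappa_0$, and we rescale masses so that both equal one. Put $\bar a=1-\delta$ and $\bar s=\bar a/(1+\Lambda)$. At $s=(\bar s,\bar s)$, both $a_z$ equal $\bar a$, and
$$
t_z:=J_z(s)/\bar a=m_1(\bar a)-m_0(\bar a)-(1-\Lambda^{-1})\Delta_{1-z}.
$$
Lemma A3 gives $t_*\le\max(t_1,t_0)$. By symmetry, it remains to show that $L(g_1)\ge t_1$ when $\Delta_0\le\Delta_1$.

Take $s$ from Lemma A2, so that $a_1,a_0\ge\bar a$. If $\delta=0$, then $a_1=a_0=1$ and $J_1(s)=t_1$. Otherwise, bound each term of (4) by its tangent line at $\bar a$ or $\bar s$. Using $(\Lambda-\Lambda^{-1})s_0=a_1-a_0/\Lambda$, we get
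$$
J_1(s)-t_1a_1\ge\{Q_1(\bar a)+Q_0(\bar s)-t_1\}(a_1-\bar a)+\Lambda^{-1}\{Q_0(\bar a)-Q_0(\bar s)\}(a_0-\bar a).
$$
The second term is nonnegative. For the first, note that
$$
t_1=m_1(\bar a)+\Delta_0/\Lambda-m_0(\bar s)\le\{m_1(\bar a)+\Delta_1/\Lambda\}-m_0(\bar s).
$$
The expression in braces is the average of $Q_1$ over $[\bar s,\bar a]$, and $-m_0(\bar s)$ is the average of $Q_0$ over $[0,\bar s]$. Hence $t_1\le Q_1(\bar a)+Q_0(\bar s)$. So $J_1(s)\ge t_1a_1$, and Lemma A2 gives $L(g_1)\ge t_1$. ∎

**Proof of Theorem 4.** Suppose that (7) fails for $z$. By right continuity, the infimum defining $A_z$ can be taken over rational $y$. So we can choose a measurable $y(x)$ with
$$
\mathbb E\big[\{N_z(y(X))+\Lambda N_{1-z}(y(X))\}/\omega_z\big]<(1-\delta_z)\mathbb P(Z=z).
$$
The individual effect on the indicator is $1-\mathbb 1\{Y(1)\le y\}-\mathbb 1\{Y(0)>y\}$. Because $g_z\le f_z$ and $g_z\le\Lambda f_{1-z}$, its product with $g_z$ has mean at least $a_z-N_z(y)-\Lambda N_{1-z}(y)$ given $X$. Divide by $\omega_z$, take expectations and use (A3). Since $g_z/\omega_z\le1$, the sharp lower bound is positive.

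Now suppose that both inequalities hold, and put $a_z=\omega_zA_z$. Letting $y\to\pm\infty$ gives $a_z\le\kappa_z$. Comparing the two infima gives $a_z\le\Lambda a_{1-z}$. Hence $(a_1,a_0)$ comes from some $s\in\mathcal S(x)$, and (A3) holds.

Use the sorted split of Lemma A3, and index the units of arm $z$ by their rank $u_z\in(0,\kappa_z)$ in $V$, breaking ties at random. Pair the ranks as follows.

- In stratum $+$, pair $u_0\in(0,s_0)$ with $u_1=a_1-\Lambda u_0$.
- In stratum $-$, pair $u_1\in(0,s_1)$ with $u_0=a_0-\Lambda u_1$.

Let $U$ record the stratum and the pair. The odds ratios remain $\Lambda^{\pm1}$, and the completion with $t=0$ has $Y(1)-Y(0)=Q_1(u_1)+Q_0(u_0)$ on each pair.

If this sum were positive, we could pick $y$ with $-Q_0(u_0)<y<Q_1(u_1)$. Then $N_1(y)<u_1$ and $N_0(y)<u_0$, so $a_z<u_z+\Lambda u_{1-z}$ for both $z$. But each pair satisfies one of these relations with equality. Hence $Y(1)\le Y(0)$ almost surely. ∎

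## A5. Proof of Theorem 5

(i) Fix $x$. For $a\in[0,\kappa_1]\times[0,\kappa_0]$, define
$$
H(a;q,r)=\sum_z(d_z-\lambda_z/\omega_z)a_z-\mathbb E(\omega_Z\phi_Z\mid X=x).
$$
Minimizing over each coordinate of $a$ shows that
$$
\mathbb E\psi=\beta(\lambda)+\mathbb E\min_aH(a;q,r). \tag{A6}
$$
We also have $(\Lambda-\Lambda^{-1})s_z=a_{1-z}-a_z/\Lambda$ and
$$
\ell_z(u)=\sup_{y\in\mathbb R}\big[uy-\mathbb E\{\omega_z\mathbb 1(Z=z)(y-V)_+\mid X=x\}\big].
$$
So whenever $a$ comes from some $s\in\mathcal S(x)$,
$$
\sup_{q,r}H(a;q,r)=\sum_z\big[w_z\{J_z(s)-ta_z\}-\lambda_za_z/\omega_z\big]. \tag{A7}
$$
Lemma A2, (A6) and (A7) give $\mathbb E\{h(\tau-t)\}\ge\mathbb E\psi$ for $h=w_1g_1+w_0g_0$, under every compatible distribution. This proves the first claim.

If $t<t_*$, then by Theorems 1 and 3 there are $\lambda$ and $w$ satisfying (A5). Since $\max_s|J_z(s)-ta_z|$ is integrable, adding a small constant to each $w_z$ preserves (A5). We may thus assume that $w_z>0$.

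If $a$ does not come from any $s\in\mathcal S(x)$, then $a_{1-z}<a_z/\Lambda$ for some $z$, and $H\to\infty$ as $r_z\to-\infty$. The function $H$ is affine in $a$ and concave in $(q,r)$. The minimax theorem and (A7) now give
$$
\sup_{q,r}\min_aH(a;q,r)=-G(w,x).
$$
For each $x$, maximize over the first $j$ points of a dense sequence in $\mathbb R^4$. This defines bounded measurable functions $q$ and $r$. By monotone convergence, (A5) and (A6), they give $\mathbb E\psi>0$ for large $j$.

(ii) By (i), $L(\hat h)\le t$ implies $\mathbb E\psi\le0$. Take any deterministic sequence of certificates with $\mathbb E\psi\le0$, and pass to a subsequence along which $\operatorname{Var}\psi\to\sigma^2$. The common square-integrable envelope $1+|Y|$ gives the Lindeberg condition and $\hat\sigma\to\sigma$ in probability. So $\sqrt n(\bar\psi-\mathbb E\psi)$ converges in law to $\mathcal N(0,\sigma^2)$. The limiting rejection probability is at most $\alpha$, including when $\sigma=0$, because $\eta>0$. The bound is thus uniform over certificates, and conditioning on the first half proves validity.

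For power, fix a countable algebra that generates the Borel sets of the covariate space. List the rescaled certificates whose $\lambda$ is rational and whose functions are rational-valued and simple over this algebra. If $t<t_*$, then by (i) and dominated convergence one of them has $\mathbb E\psi=c>0$.

Among the first $\lfloor\sqrt n\rfloor$ certificates, choose the one with the largest mean on the first half. By Chebyshev's inequality and a union bound, these sample means are uniformly consistent. The chosen certificate therefore has $\mathbb E\psi>c/2$ with probability tending to one. Since $\hat\sigma=O_{\mathbb P}(1)$, the test rejects with probability tending to one. ∎

## A6. Proof of Theorem 6

(i) By symmetry, $\Delta_1=\Delta_0$. Corollary 1 gives $L(g_1)=L(g_0)=t_*$. The estimand of a nonzero nonnegative combination is an average of $\tau_{g_1}$ and $\tau_{g_0}$, so its bound is also $t_*$.

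(ii) A stratum containing fractions $u_1$ and $u_0$ of the two arms has odds ratio $u_1/u_0$. Its contribution to $\mathbb E(h_{\rm o})$ is $p(1-p)$ times
$$
\frac{u_1u_0}{pu_1+(1-p)u_0}. \tag{A8}
$$

For the first claim, form one stratum from a random fraction $\delta$ of the treated and the highest fraction $\sqrt p<\delta$ of the controls. Form a second from the other treated units and a fraction $1-\delta$ of the controls, drawn at random from those remaining. All other controls have $e_\star=0$. The second stratum has odds ratio one, so (1) holds.

As $p\to0$, (A8) tends to $\delta$ in the first stratum and equals $1-\delta$ in the second. The effect in the first is $\theta-m(\sqrt p)\to-\infty$, while that in the second tends to $\theta$. Hence $b(h_{\rm o})\to\infty$.

For the second claim, let $u=\Lambda^{-1}\log\Lambda$. Form a stratum from the lowest fraction $u$ of the treated and the highest fraction $u$ of the controls. Its effect is $\theta-2m(u)$. Split the other units at random into two strata with odds ratios $\Lambda^{\pm1}$. Their effects tend to $\theta$, and their total overlap weight is $O(1/\Lambda)=o(u)$. Thus $b(h_{\rm o})\ge(2-o(1))m(u)$. Both $m(u)$ and $b_*$ are asymptotic to $\sqrt{2\log\Lambda}$.

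(iii) Fix a compatible law of $e_\star$. For a monotone weight $h$, let $W_z(h)$ be $h/f_z$, normalized to have mean one given $Z=z$. Let $R_z(h)$ be the largest value of $\mathbb E\{W_z(h)\epsilon\mid Z=z\}$ over all couplings of $\epsilon$ and $e_\star$ in arm $z$. The independent coupling shows that $R_z(h)\ge0$. The two arms can be coupled separately and $\epsilon$ is symmetric. So the largest value of $\theta-\tau_h$ for this law of $e_\star$ is $R_1(h)+R_0(h)$.

Put $\rho=f_{1-z}/f_z$. Then $W_z(h_{\rm mat})$ is proportional to $\min(\rho,1)$, and $W_z(g_{1-z})$ is proportional to $\min(\rho,\Lambda)$. By the rearrangement inequality, both maxima are attained when $\epsilon$ is comonotone with $\rho$.

The ratio $\min(\rho,\Lambda)/\min(\rho,1)$ is nondecreasing. Hence the mean-zero difference $W_z(g_{1-z})-W_z(h_{\rm mat})$ changes sign at most once as $\rho$ increases, from negative to positive. Its product with the comonotone $\epsilon$ therefore has nonnegative mean. By part (i),
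$$
R_z(h_{\rm mat})\le R_z(g_{1-z})\le R_1(g_{1-z})+R_0(g_{1-z})\le b_*.
$$
Summing over $z$ proves (iii).

(iv) Suppose that $b(h)\le cb_*$ in all cases. Then $h(p)>0$, since $\tau_h$ must be defined when there is no confounding. Also $h(0)=h(1)=0$, since for $\delta>0$ a stratum with $e_\star\in\{0,1\}$ can have any effect.

We claim that $h(e)\to0$ as $e\to0$. Take normal errors, $\Lambda=1$ and $\delta=1/2$. Form a stratum from a random half of the controls and the lowest fraction $u<1/2$ of the treated. Form a second from the other controls and half of the treated, drawn at random from those remaining. All other treated units have $e_\star=1$.

As $u\to0$, the score of the first stratum decreases continuously to zero. Its population share stays above $(1-p)/2$, and its effect tends to $-\infty$. The effect in the second stratum tends to $\theta$. If $\limsup_{e\to0}h(e)>0$, it would follow that $b(h)=\infty$, a contradiction. By symmetry, $h(e)\to0$ as $e\to1$.

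Now let $\epsilon$ be uniform on $\{-1,1\}$ and let $\delta=0$, so that $b_*=1-\Lambda^{-1}$. Form a stratum from a quarter of the treated, all with $\epsilon=-1$, and a quarter of the controls, all with $\epsilon=1$. Its score is $p$ and its effect is $\theta-2$. Split the other units into strata with odds ratios $\Lambda^{\pm1}$. As $\Lambda\to\infty$, their effects stay bounded and their weights tend to zero. Hence $\liminf b(h)\ge2$ while $b_*\to1$, which forces $c\ge2$. ∎
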